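\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\conf}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{true}}
\newcommand{\QA}{\mathcal{QA}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{On the hierarchy of multiple heads in CHR\\ with a propagation history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let CHR$_k$ be the fragment of Constraint Handling Rules with at most $k$ atoms
in the head of a rule. Di Giusto, Gabbrielli and Meo proved that, under the naive
operational semantics, no compositional encoding of CHR$_{k+1}$ into CHR$_k$
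preserves qualified answers. They stated that this remains true when a
propagation rule can fire only once on the same constraints.

We show that for the standard semantics of this kind, $\omega_t$, the statement
fails, and we determine exactly how much of the hierarchy survives. We consider
constraint theories with equality and without one-element models, and encodings
which may use auxiliary predicates that do not occur in source goals. For $m>k$,
CHR$_m$ can be encoded into CHR$_k$, preserving qualified answers, if and only if
$k\geq 2$ and every built-in constraint is equivalent to a conjunction of built-in
constraints with at most $k$ free variables each. Thus two heads suffice over
Herbrand terms with equality, while no number suffices over linear equations. Over
a finite relational structure, $k\geq2$ heads suffice exactly when there is a
near-unanimity polymorphism of arity $k+1$.

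We also prove that every collapse has a price. For every $k$, a compositional
encoding of CHR$_{k+1}$ into CHR$_k$ which preserves qualified answers must
introduce configurations from which all computations fail or diverge.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) \citep{Fr98} is a rule-based language in which a
multiset of user-defined constraints is rewritten under the control of guards.
Guards are built-in constraints, interpreted by a constraint theory CT. The head
of a rule may contain several atoms, and bounding their number by $k$ gives the
dialect CHR$_k$.

These dialects were compared by \citet{DGM12} by means of \emph{acceptable
encodings}, which translate programs arbitrarily and goals atom by atom, and which
leave CT unchanged. The main observables are the \emph{qualified answers}, that
is, the contents of the stores when no rule is applicable. They proved that no
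acceptable encoding of CHR$_{k+1}$ into CHR$_k$ preserves them (Theorem~5.2 and
Corollary~5.3 of their paper). The reason is that a CHR$_k$ program which stops on
every $k$ atoms of a store also stops on the whole store.

That proof uses the naive semantics, in which a propagation rule may fire forever
on the same atoms. The usual semantics instead records the firings in a
\emph{propagation history} and does not repeat them \citep{Ab97,DSGH04}.
Section~2.3 of \citet{DGM12} states, without a detailed proof, that their results
are not affected by this change. Their conclusions also propose to study specific
constraint theories, such as those with only monadic predicates.

In this paper we show that the history does matter, and that in its presence the
height of the hierarchy is an invariant of the constraint theory. We use the
standard history-based semantics $\omega_t$. We assume that CT has equality and no
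one-element model. As in \citet{DGM12}, the target program may use additional
predicates; answers must be preserved for all the goals over the source
predicates.

Call CT \emph{$k$-decomposable} if every built-in constraint is equivalent to a
conjunction of built-in constraints with at most $k$ free variables each. Let
$w=w(\mathrm{CT})$ be the least $k\geq2$ with this property, or $\infty$ if there
is none. We prove that, with respect to acceptable encodings for qualified answers,
\[
\mathrm{CHR}_1<\mathrm{CHR}_2<\dots<\mathrm{CHR}_w=\mathrm{CHR}_{w+1}=\dots=\mathrm{CHR},
\]
where all the steps are strict if $w=\infty$. For equality over Herbrand terms,
the traditional setting of CHR, we have $w=2$. The same holds for monadic built-ins
in the absence of function symbols. Every value $2,3,\dots,\infty$ occurs.

The collapse is obtained by an encoding which leaves goals unchanged. Simulating a
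rule with many heads is easy. The difficulty is to make sure that the target stops
only when \emph{no} source rule is applicable, although CHR cannot test for absence
and no auxiliary atom may be left in the answer. We use the fact that a final
configuration must have fired all its applicable propagation rules. This lets the
target count the small partial matches in the final store, and the count certifies
that no match has been overlooked.

The encoding makes guesses, and a wrong guess leads to a \emph{dead end}, a
configuration from which no answer can be reached. Our last contribution shows that
this cannot be avoided: whatever CT is, every encoding of CHR$_{k+1}$ into CHR$_k$
for qualified answers has dead ends, already for a source program with one
propositional rule. So the full hierarchy does hold under $\omega_t$ for encodings
which are required not to introduce dead ends.

Section~\ref{sec:prel} fixes the language and the notion of encoding.
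Section~\ref{sec:enc} presents the encoding, and Section~\ref{sec:sep} proves the
two separation results. Section~\ref{sec:height} combines them and computes $w$ for
several theories. Related work is discussed in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prel}

\subsection{Constraints and notation}

\emph{Built-in constraints} are formed from $\true$ and atomic built-ins by
conjunction and existential quantification. Throughout the paper CT is a consistent
first-order theory, $=$ is a built-in predicate interpreted as identity, and every
model of CT has at least two elements. We write $d\vdash c$ for
$\mathrm{CT}\models\forall(d\to c)$, and $\equiv$ for mutual entailment. A
constraint is \emph{consistent} if it is satisfiable in some model of CT. The free
variables of $c$ are denoted by $Fv(c)$, and $\exists_{-X}c$ quantifies all of them
except those in $X$. For a tuple $\bar a$ and a set of positions $I$, $\bar a_I$ is
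the corresponding subtuple.

\begin{definition}[Decomposability]
CT is \emph{$k$-decomposable} if every built-in constraint is equivalent to a
finite conjunction of built-in constraints with at most $k$ free variables each.
The \emph{width} $w(\mathrm{CT})$ is the least such $k\geq 2$, or $\infty$ if there
is none.
\end{definition}

If $c\vdash e$ then $\exists_{-Fv(e)}c\vdash e$. Hence in a $k$-decomposable theory
\begin{equation}\label{eq:proj}
c\ \equiv \bigwedge_{X\subseteq Fv(c),\ |X|\leq k}\exists_{-X}c .
\end{equation}

\subsection{Syntax}

An \emph{atom} is an atomic formula with a user-defined predicate. A \emph{goal} is
a finite multiset of atoms and built-in constraints. A \emph{program} is a finite
set of rules
\begin{equation}\label{eq:rule}
r\ @\ p_1(\bar x_1),\dots,p_l(\bar x_l)\ \backslash\
p_{l+1}(\bar x_{l+1}),\dots,p_n(\bar x_n)\ \Leftrightarrow\ \gamma\mid B .
\end{equation}
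Here $n\geq1$, the head variables $\bar x=\bar x_1,\dots,\bar x_n$ are distinct,
the guard $\gamma$ is a built-in constraint whose free variables are among $\bar x$,
and $B$ is a goal. The first $l$ atoms are \emph{kept} and the others are
\emph{removed}. If $l=0$ we have a simplification rule and omit the backslash. If
$l=n$ we have a propagation rule, written with $\Rightarrow$. A program is in
CHR$_k$ if $n\leq k$ for all its rules.

Using variables in heads is no restriction. A head with arguments $\bar s$ and guard
$C$ is represented by taking $\gamma=\exists_{-\bar x}(\bar x=\bar s\wedge C)$ and
adding $\bar x=\bar s$ to the body. When we repeat a variable in a head, each later
occurrence stands for a new variable which the guard equates with the first.

\subsection{Operational semantics}

We use the semantics $\omega_t$ of \citet{DSGH04}; see also \citet{Survey}. A
\emph{configuration} is a triple $\conf{S,d,T}$. The store $S$ is a finite set of
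atoms, each carrying a unique identifier which we leave implicit. The built-in store
$d$ is a built-in constraint. The history $T$ is a set of \emph{tokens} $(r,\bar a)$,
where $r$ is a propagation rule and $\bar a$ is a tuple of identified atoms.

A tuple $\bar a=(a_1,\dots,a_n)$ \emph{matches} rule \eqref{eq:rule} \emph{under}
$d$ if its atoms are distinct, $a_j=p_j(\bar t_j)$ for every $j$, and
$d\vdash\gamma(\bar t_1,\dots,\bar t_n)$. The rule can fire on a matching tuple from
$S$ if $d$ is consistent and, for a propagation rule, $(r,\bar a)\notin T$. The step
removes $a_{l+1},\dots,a_n$ and, for a propagation rule, adds $(r,\bar a)$ to $T$.
It instantiates $B$ with $\bar t_j$ for $\bar x_j$ and with fresh names for its
other variables. The atoms of this instance enter $S$ with fresh identifiers, and
its built-ins are conjoined to $d$.

The \emph{initial} configuration of a goal $G$ consists of the atoms of $G$, the
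conjunction of its built-ins, and the empty history. A configuration is \emph{final}
if its built-in store is consistent and no rule can fire. A derivation which ends in
a final configuration is \emph{successful}.

\begin{definition}[Answers]\label{def:answers}
If a successful derivation for $G$ in $P$ ends in $\conf{S,d,T}$, then
$\exists_{-Fv(G)}(S\wedge d)$ is a \emph{qualified answer}. It is \emph{data
sufficient} if $S=\emptyset$. The set of qualified answers is $\QA_P(G)$.
Two answers $\exists\bar y(S\wedge d)$ and $\exists\bar y'(S'\wedge d')$ are
identified if $S$ and $S'$ can be listed as $p_1(\bar t_1),\dots,p_m(\bar t_m)$ and
$p_1(\bar t'_1),\dots,p_m(\bar t'_m)$ so that, for fresh $\bar z$,
\[
\exists\bar y\,(\bar z=\bar t\wedge d)\ \equiv\ \exists\bar y'(\bar z=\bar t'\wedge d').
\]
\end{definition}

So the multiplicity of atoms is observable, as in \citet{DGM12}, while identifiers
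and histories are not.

\begin{definition}[Dead ends]
A goal \emph{has a dead end} in a program if its initial configuration can reach a
configuration from which no final configuration is reachable.
\end{definition}

From a dead end every maximal derivation is infinite or ends with an inconsistent
store. The usual presentation of $\omega_t$ moves constraints into the stores by
separate Solve and Introduce steps, which we have performed at once. Performing them
earlier disables no step of a successful derivation. Hence the answers are the same,
and a dead end in our sense is also one in the usual presentation.

\subsection{Acceptable encodings}

Source programs and goals use a fixed set of \emph{source predicates}, infinitely
many of each arity. Target programs and goals may also use \emph{auxiliary}
predicates outside this set. The following is Definition~4.1 of \citet{DGM12} for
the class of all source goals.

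\begin{definition}[Acceptable encoding]
A \emph{goal translation} is a map $\enc{\cdot}_g$ from source goals to target goals
which leaves built-ins unchanged and satisfies $\enc{A,B}_g=\enc{A}_g,\enc{B}_g$.
An \emph{acceptable encoding for qualified answers} of one dialect into another
consists of a goal translation and a map $\enc{\cdot}$ on programs, over the same CT,
such that $\QA_P(G)=\QA_{\enc{P}}(\enc{G}_g)$ for every source program $P$ and source
goal $G$. It is \emph{goal-preserving} if $\enc{\cdot}_g$ is the identity.
\end{definition}

\section{Encoding CHR into CHR$_k$}\label{sec:enc}

In this section $k\geq2$ is fixed. Call a derivation \emph{clean} if it is successful
and its last store contains no auxiliary atom. Our first lemma allows us to consider
only clean derivations, and to use long heads in the rules which are not propagation
rules.

\begin{lemma}\label{lem:split}
Let $R$ be a program whose propagation rules have at most $k$ head atoms. Assume that
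every other rule has an auxiliary atom in its head, and that the predicates of its
kept atoms occur in no head of a propagation rule. Then there is a CHR$_k$ program $Q$
such that, for every source goal $G$, $\QA_Q(G)$ is the set of answers of the clean
derivations for $G$ in $R$.
\end{lemma}

\begin{proof}
The program $Q$ contains the propagation rules of $R$. Let $r$ be any other rule, with
kept atoms $K$, guard $\gamma$ and body $B$. List its head as
$h_1(\bar x_1),\dots,h_n(\bar x_n)$ with $h_1$ auxiliary. Using new auxiliary
predicates $g_{r,j}$, replace $r$ by the chain
\begin{align*}
h_1(\bar x_1)&\Leftrightarrow g_{r,1}(\bar x_1),\\
g_{r,j-1}(\bar x_1,\dots,\bar x_{j-1}),\ h_j(\bar x_j)&\Leftrightarrow
g_{r,j}(\bar x_1,\dots,\bar x_j)\qquad(1<j\leq n),\\
g_{r,n}(\bar x_1,\dots,\bar x_n)&\Leftrightarrow\gamma\mid K,B .
\end{align*}
Finally, take a new auxiliary predicate $\pr{loop}$, and add
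$a(\bar x)\Leftrightarrow\pr{loop}$ for every auxiliary predicate $a$ in use,
including $\pr{loop}$.

A clean derivation in $R$ is simulated by running each chain without interruption.
The atoms in $K$ get new identifiers, which is harmless because they occur in no
token. The last configuration is final in $Q$, since every new rule needs an
auxiliary atom.

Conversely, a successful derivation in $Q$ ends without auxiliary atoms. So it never
creates $\pr{loop}$, and it completes every chain that it starts. Replace each chain
by one step of $r$, made at the time of the last step of the chain, and identify the
atoms in $K$ with their new copies. At every moment the store in $R$ is the store in
$Q$ with each $g$-atom replaced by the atoms it has absorbed, and the built-in stores
and histories agree. We therefore get a derivation in $R$ with the same last
configuration. It is final in $R$, since the propagation rules are the same and the
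other rules need an auxiliary atom.
\end{proof}

\subsection{The construction}

Fix a source program $P$, and call an atom a \emph{$P$-atom} if its predicate occurs
in $P$. A \emph{test} is a head $q_1(\bar x_1),\dots,q_m(\bar x_m)$ together with a
guard $\varphi$. Matching a test is defined as for rules. We use the following finite
family of tests, each with at most $k$ atoms:
\begin{itemize}
\item the heads $p(\bar x)$ and $p(\bar x),q(\bar y)$ with guard $\true$, for all
user-defined predicates $p,q$ of $P$, equal or not;
\item for each rule $r$ of $P$, written as in \eqref{eq:rule}, and each
$I\subseteq\{1,\dots,n\}$ with $1\leq|I|\leq k$, the test $\tau(r,I)$ with head
$(p_j(\bar x_j))_{j\in I}$ and guard $\exists_{-\bar x_I}\gamma$.
\end{itemize}

\begin{lemma}\label{lem:tests}
If $\bar a$ matches $r$ under $d$, then $\bar a_I$ matches $\tau(r,I)$ under $d$ for
every $I$. If CT is $k$-decomposable, the converse holds.
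\end{lemma}

\begin{proof}
The first statement holds because $\gamma\vdash\exists_{-\bar x_I}\gamma$. For the
converse, the sets $I$ of size one and two ensure that the atoms have the right
predicates and are distinct. Any $k$ variables of $\gamma$ belong to at most $k$ head
atoms, so by \eqref{eq:proj} the guards of the tests together entail $\gamma$.
\end{proof}

Figure~\ref{fig:enc} defines a program $P^\circ$. Rules E1--E5 simulate $P$. Each
$P$-atom creates a $\pr{live}$ copy of itself, tagged with a fresh variable, and a
single-use $\pr{permit}$ plays the role of a token which is not yet in the history.
Rules E6--E11 collect live copies into lists and enumerate the tuples over each list.
Rules E12--E15 check that no rule of $P$ can fire on a list.

This check is unreliable by itself. A list may omit atoms, and E13 may declare that a
test fails when it does not. Both errors are detected by E16 and E17: every match of
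a test in the final store creates a $\pr{debt}$, and only a verified match inside one
list creates a $\pr{credit}$.

\begin{figure}[t]
\centering\small
\fbox{$\begin{array}{l@{\quad}l@{\quad}l}
\mathrm{E1}& p(\bar x)\Rightarrow \pr{live}_p(u,\bar x),\ \pr{name}(u)\\[2pt]
\mathrm{E2}& L_1,\dots,L_l\ \backslash\ L_{l+1},\dots,L_n,\
  p_{l+1}(\bar x_{l+1}),\dots,p_n(\bar x_n)\Leftrightarrow\gamma\mid B &(l<n)\\[2pt]
\mathrm{E3}& L_1,\dots,L_n\ \backslash\ \pr{permit}_r^n(\bar u)\Leftrightarrow
  \gamma\mid \pr{done}_r(\bar u),\ B &(l=n)\\[2pt]
\mathrm{E4}& \pr{name}(u)\Rightarrow \pr{permit}_r^1(u)&(l=n)\\[2pt]
\mathrm{E5}& \pr{permit}_r^j(\bar u),\ \pr{name}(u)\Rightarrow
  \pr{permit}_r^{j+1}(\bar u,u)&(1\leq j<l=n)\\[8pt]
\mathrm{E6}& \pr{live}_p(u,\bar x)\Leftrightarrow
  \pr{item}_p(u,\bar x),\ \pr{last}(u),\ \pr{open}(u)\\[2pt]
\mathrm{E7}& \pr{open}(v),\ \pr{live}_p(u,\bar x)\Leftrightarrow
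  \pr{item}_p(u,\bar x),\ \pr{next}(u,v),\ \pr{open}(u)\\[2pt]
\mathrm{E8}& \pr{open}(f)\Leftrightarrow\bigwedge_s \pr{all}_s^0(f)\\[2pt]
\mathrm{E9}& \pr{all}_s^j(f,\bar u)\Leftrightarrow \pr{scan}_s^j(f,\bar u,f)
  &(0\leq j<|s|)\\[2pt]
\mathrm{E10}& \pr{next}(u,v)\ \backslash\ \pr{scan}_s^j(f,\bar u,u)\Leftrightarrow
  \pr{all}_s^{j+1}(f,\bar u,u),\ \pr{scan}_s^j(f,\bar u,v)&(0\leq j<|s|)\\[2pt]
\mathrm{E11}& \pr{last}(u)\ \backslash\ \pr{scan}_s^j(f,\bar u,u)\Leftrightarrow
  \pr{all}_s^{j+1}(f,\bar u,u)&(0\leq j<|s|)\\[8pt]
\mathrm{E12}& \pr{item}_{q_1}(u_1,\bar x_1),\dots,\pr{item}_{q_m}(u_m,\bar x_m)\
  \backslash\ \pr{all}_\tau^m(f,\bar u)\Leftrightarrow\varphi\mid\pr{credit}\\[2pt]
\mathrm{E13}& \pr{all}_\tau^m(f,\bar u)\Leftrightarrow\pr{no}_\tau(\bar u)\\[2pt]
\mathrm{E14}& \pr{no}_{\tau(r,I)}(\bar u_I)\ \backslash\ \pr{all}_r^n(f,\bar u)
  \Leftrightarrow\true&(1\leq|I|\leq k)\\[2pt]
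\mathrm{E15}& \pr{done}_r(\bar u)\ \backslash\ \pr{all}_r^n(f,\bar u)
  \Leftrightarrow\true&(l=n)\\[8pt]
\mathrm{E16}& q_1(\bar x_1),\dots,q_m(\bar x_m)\Rightarrow\varphi\mid\pr{debt}\\[2pt]
\mathrm{E17}& \pr{debt},\ \pr{credit}\Leftrightarrow\true\\[2pt]
\mathrm{E18}& a(\bar x)\Leftrightarrow\true
\end{array}$}
\caption{The program $P^\circ$. Here $p$ ranges over the user-defined predicates of
$P$; $r$ over its rules, written as in \eqref{eq:rule}; $\tau$ over the tests, with
head $q_1(\bar x_1),\dots,q_m(\bar x_m)$ and guard $\varphi$; and $s$ over both rules
and tests, with $|s|$ the number of head atoms. We write $L_j$ for
$\pr{live}_{p_j}(u_j,\bar x_j)$, and $\bar u$ for a tuple $u_1,u_2,\dots$ of the
appropriate length. In E18, $a$ ranges over the predicates $\pr{name}$,
$\pr{permit}$, $\pr{done}$, $\pr{item}$, $\pr{next}$, $\pr{last}$ and $\pr{no}$, with
all their indices.}\label{fig:enc}
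\end{figure}

\subsection{Correctness}

Consider a derivation in $P^\circ$ for a source goal $G$. The variables $u$ introduced
by E1 are called \emph{names}. A name never occurs in a source atom or in the built-in
store. Since models have at least two elements, a consistent built-in store entails
the equality of two names only if they are the same variable.

Let $a_u$ be the identified atom on which E1 fired to create $u$. Because of the
history, $u\mapsto a_u$ is injective. At any time $u$ occurs in at most one
$\pr{live}$ or $\pr{item}$ atom, and this atom carries the predicate and the arguments
of $a_u$. We write $a_{\bar u}$ for $(a_{u_1},a_{u_2},\dots)$.

To a configuration $\conf{S,d,T}$ of the derivation we associate three sets:
\begin{itemize}
\item $F$ is the set of source atoms in $S$;
\item $W$ is the set of all the source atoms introduced so far, by $G$ or by a body,
except those $a_u$ whose live copy has been removed by E2;
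\item $U$ is the set of tokens $(r,a_{\bar u})$ such that E3 has consumed
$\pr{permit}_r^n(\bar u)$.
\end{itemize}
The sets $F$ and $W$ can differ, because E2 may remove the live copy of one atom
together with another, equal, atom. Write $a\sim_d b$ if $a$ and $b$ have the same
predicate and $d$ entails that their arguments are equal.

\begin{lemma}\label{lem:sim}
The configuration $\conf{W,d,U}$ is reachable from $G$ in $P$, and each
$\sim_d$-class contains equally many atoms of $F$ and of $W$.
\end{lemma}

\begin{proof}
We use induction on the derivation. Only E2 and E3 change $F$, $W$, $d$ or $U$. The
live atoms used by such a step have distinct names $\bar u$. So $a_{\bar u}$ is a
tuple of distinct atoms of $W$, and it matches $r$.

Each atom $\pr{name}(u)$ is created once. By induction on $j$, the history for E4 and
E5 then ensures that each atom $\pr{permit}_r^j(\bar u)$ is created at most once.
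Hence, in the case of E3, $(r,a_{\bar u})\notin U$ before the step. In both cases
$\conf{W,d,U}$ changes exactly as it does when $r$ fires on $a_{\bar u}$.

The step adds the same atoms to $F$ and $W$, and removes pairwise $\sim_d$-equivalent
atoms from them. Strengthening $d$ only merges classes. This proves the second
statement.
\end{proof}

The next lemma contains the counting argument. It holds for every CT.

\begin{lemma}\label{lem:sound}
The answer of a clean derivation for $G$ in $P^\circ$ belongs to $\QA_P(G)$.
\end{lemma}

\begin{proof}
Let $F,W,U,d$ refer to the last configuration. By Lemma~\ref{lem:sim}, $F\wedge d$ and
$W\wedge d$ give the same answer. So it suffices to show that $\conf{W,d,U}$ is final
in $P$.

Each firing of E6 starts a list of names, which E7 extends. As no $\pr{open}$ atom is
left, every list is closed by E8. Let $A_1,\dots,A_h$ be the sets of atoms $a_u$ which
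correspond to the lists. They are disjoint nonempty subsets of $W$.

Each member of a list is the first argument of exactly one $\pr{next}$ or $\pr{last}$
atom ever created. The atoms $\pr{all}_s^j$ and $\pr{scan}_s^j$ with $j<|s|$ can be
removed only by E9--E11, and none of them is left. Consequently, for each list, each
$s$, and each $|s|$-tuple $\bar u$ of members of the list, possibly with repetitions,
exactly one atom $\pr{all}_s^{|s|}(f,\bar u)$ is created. No others are. We call this
atom the \emph{obligation} $(s,\bar u)$. Every obligation is removed by one of
E12--E15.

For a set $X$ of atoms, let $N(X)$ be the number of pairs $(\tau,\bar a)$ such that
$\tau$ is a test and $\bar a$ is a tuple from $X$ which matches $\tau$ under $d$. Let
$D$ and $C$ be the numbers of debts and credits created. Then
\begin{equation}\label{eq:count}
D\ \geq\ N(F)\ =\ N(W)\ \geq\ \sum_{i=1}^h N(A_i)\ \geq\ C\ =\ D .
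\end{equation}
The first inequality holds because the last configuration is final, so E16 has fired
for every pair counted by $N(F)$. The equality after it follows from
Lemma~\ref{lem:sim}. The second inequality holds because the $A_i$ are disjoint. For
the third, a credit is created only when E12 removes an obligation $(\tau,\bar u)$.
Then $a_{\bar u}$ lies in one $A_i$ and matches $\tau$ under the current built-in
store, hence under $d$. Finally $C=D$, because only E17 removes debts and credits and
none is left.

So equality holds throughout \eqref{eq:count}. From $N(W)=\sum_iN(A_i)$, every tuple
from $W$ which matches a test lies within one $A_i$. Applying this to the tests with
guard $\true$, we see that every $P$-atom of $W$ is in some $A_i$, and that $h\leq1$.
From $\sum_iN(A_i)=C$, every obligation $(\tau,\bar u)$ such that $a_{\bar u}$ matches
$\tau$ under $d$ is removed by E12. For these obligations $\pr{no}_\tau(\bar u)$ is
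never created.

Now let a tuple from $W$ match a rule $r$ of $P$ under $d$. It has the form
$a_{\bar u}$, with $\bar u$ from the unique list. By the first statement of
Lemma~\ref{lem:tests}, no atom $\pr{no}_{\tau(r,I)}(\bar u_I)$ is ever created. Hence
the obligation $(r,\bar u)$ is removed by E15. This means that $r$ is a propagation
rule and $(r,a_{\bar u})\in U$, so $r$ cannot fire on this tuple.
\end{proof}

\begin{lemma}\label{lem:complete}
If CT is $k$-decomposable, every answer in $\QA_P(G)$ is the answer of a clean
derivation for $G$ in $P^\circ$. For data sufficient answers no assumption of
decomposability is needed.
\end{lemma}

\begin{proof}
Take a successful derivation in $P$, ending in $\conf{S,d,T}$. In $P^\circ$, fire E1 on
each $P$-atom as soon as it appears, and imitate each step by E2 or E3 on the same
atoms and their live copies. The permit needed by E3 is produced by E4 and E5, reusing
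the shorter permits already present. It has not been consumed earlier, because the
source derivation uses no token twice. In the end the source atoms are those of $S$,
the live atoms are the copies of its $P$-atoms, and there is a $\pr{done}$ atom for
each token in $T$.

If there are live atoms, put all of them in one list and generate all the obligations.
Remove $(\tau,\bar u)$ by E12 if $a_{\bar u}$ matches $\tau$, and by E13 otherwise.
This creates $N(S)$ credits, with $N$ as in the previous proof. Next consider an
obligation $(r,\bar u)$. If $a_{\bar u}$ does not match $r$, then E14 applies by
Lemma~\ref{lem:tests}. This is the only use of decomposability, and it does not arise
if $S=\emptyset$. If $a_{\bar u}$ matches $r$, then by finality $r$ is a propagation
rule and $(r,a_{\bar u})\in T$, so E15 applies.

Only now fire E16, in all possible ways. This creates $N(S)$ debts, which E17 cancels
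against the credits. Remove the remaining auxiliary atoms by E18. The stores are now
$S$ and $d$. Rules E1 and E16 are exhausted, and all other rules need an auxiliary
atom. So the derivation is clean.
\end{proof}

\begin{theorem}\label{th:enc}
If $k\geq2$ and CT is $k$-decomposable, there is a goal-preserving acceptable encoding
for qualified answers of CHR into CHR$_k$.
\end{theorem}

\begin{proof}
The propagation rules of $P^\circ$ are E1, E4, E5 and E16. They have at most $k$ head
atoms, and their heads use only source predicates, $\pr{name}$ and $\pr{permit}$. Each
other rule has an auxiliary head atom and keeps no atom with one of these predicates.
Let $\enc{P}$ be the program that Lemma~\ref{lem:split} gives for $P^\circ$, and apply
Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
\end{proof}

The program $\enc{P}$ is computable from $P$ and contains only simplification and
propagation rules. Only the rules E16 can have more than two heads. The same lemmas
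show that, for every CT, the construction with $k=2$ preserves data sufficient answers.

\begin{example}\label{ex:three}
Let $P$ consist of $p_1,p_2,p_3\Leftrightarrow q$, and let $k=2$. The argument of
\citet{DGM12} runs $(p_1,p_2)$ and $p_3$ separately in $\enc{P}$ and puts the final
configurations side by side. As $(p_1,p_2,p_3)$ is not an answer, some rule must now
fire on at most two of these atoms. In the naive semantics it follows that these atoms
cannot form an answer, which is a contradiction.

In our encoding E16 can indeed fire on $(p_1,p_3)$. It creates a debt which is never
paid, so this derivation gives no answer. Still, $(p_1,p_3)$ is an answer for the goal
$(p_1,p_3)$. It is obtained from another derivation, in which the two atoms share a
list and the tokens for E16 are already in the history.
\end{example}

\section{Separating CHR$_{k+1}$ and CHR$_k$}\label{sec:sep}

We now show that neither the hypothesis of Theorem~\ref{th:enc} nor the dead ends of its
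encoding can be removed. Both results concern a source program with one simplification
rule, and they hold even if the goal translation depends on the program.

\subsection{Separation by the constraint theory}

If CT is not $k$-decomposable, we can strengthen a built-in store in a way which enables
a rule with $k+1$ heads but is invisible to any $k$ atoms. The history gives no
protection against such a change.

\begin{theorem}\label{th:theory}
If $k\geq1$ and CT is not $k$-decomposable, there is no acceptable encoding for
qualified answers of CHR$_{k+1}$ into CHR$_k$.
\end{theorem}

\begin{proof}
Among the built-in constraints which violate $k$-decomposability, choose $c$ with the
fewest free variables. It has at least $k+1$ of them. It is consistent, since otherwise
it would be equivalent to the sentence $\exists_{-\emptyset}c$. Divide its free
variables $\bar x$ into nonempty blocks $\bar x_1,\dots,\bar x_{k+1}$, and let
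\[
c'=\bigwedge_{j=1}^{k+1}\exists\bar x_j\,c .
\]
By minimality, $c'$ is equivalent to a conjunction of built-in constraints with at most
$k$ free variables each. Since $c\vdash c'$, it follows that $c'\nvdash c$.

Let $H=p_1(\bar x_1),\dots,p_{k+1}(\bar x_{k+1})$, with distinct predicates, and let $P$
consist of $H\Leftrightarrow c\mid\true$. In $P$ the goal $(c',H)$ has the answer
$H\wedge c'$, while the only answer of $(c,c',H)$ is $c$.

Suppose that an encoding exists. Then $(c',\enc{H}_g)$ has a successful derivation in
$\enc{P}$ which ends in some $\conf{S,d,T}$ with
$S=\{p_1(\bar t_1),\dots,p_{k+1}(\bar t_{k+1})\}$ and
\[
\exists\bar y\,(\bar z=\bar t\wedge d)\ \equiv\ (\bar z=\bar x\wedge c').
\]
Here $\bar y$ are the free variables of $S$ and $d$ which are not free in
$(c',\enc{H}_g)$, so they are disjoint from $\bar x$. It follows that
$d\vdash\bar t=\bar x$ and $\exists\bar y\,d\equiv c'$. Hence
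$\exists\bar y\,(c\wedge d)\equiv c$, and in particular $c\wedge d$ is consistent. The
same steps therefore lead from $(c,c',\enc{H}_g)$ to $\conf{S,c\wedge d,T}$.

We claim that this configuration is final. Let a tuple from $S$ match a rule of
$\enc{P}$, with guard $\gamma$, under $c\wedge d$. Let $I$ be the sequence of the
indices of its atoms. Then $c\wedge d\vdash\gamma(\bar x_I)$, and quantifying $\bar y$
gives $c\vdash\gamma(\bar x_I)$. The rule has at most $k$ heads, so some index $j$ is
not in $I$. Thus
\[
d\ \vdash\ c'\ \vdash\ \exists\bar x_j\,c\ \vdash\ \gamma(\bar x_I),
\]
and the tuple matches already under $d$. As $\conf{S,d,T}$ is final, the rule is a
propagation rule and the token is in $T$. This proves the claim.

So $\enc{c,c',H}_g$ has an answer with $k+1$ atoms, a contradiction.
\end{proof}

\subsection{Separation by dead ends}

Let $p_1,\dots,p_{k+1},q$ be distinct nullary predicates, and let $P_k$ consist of
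\[
p_1,\dots,p_{k+1}\Leftrightarrow q .
\]
For a nonempty $J\subseteq\{1,\dots,k+1\}$ let $p_J$ be the goal $(p_j)_{j\in J}$. Its
only answer is $p_J$ if $J$ is a proper subset, and $q$ otherwise. These goals have no
dead ends in $P_k$. Fix a CHR$_k$ program $Q$ and a goal translation such that
$\QA_Q(\enc{p_J}_g)=\QA_{P_k}(p_J)$ for every nonempty $J$.

We want to reach a store $p_1,\dots,p_{k+1}$ on which all the propagation rules of $Q$
have fired. It is not enough to run $Q$ to completion on one proper subset after
another. A run may replace some $p_j$ by a new copy, and so undo the work done on the
other subsets. We will instead interrupt each run after its last replacement, and resume
all the runs at the end.

Call a built-in constraint $d$ \emph{void} if
$\mathrm{CT}\models\exists_{-\emptyset}d$. A void constraint is consistent, and its
consequences are void. Moreover,
\begin{equation}\label{eq:void}
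\text{if $d$ is void and shares no free variable with $e,\gamma$, then }
d\wedge e\vdash\gamma\iff e\vdash\gamma .
\end{equation}
In particular, nullary atoms match a rule under a void store if and only if they match
it under $\true$.

A token is \emph{on} a set $X$ of nullary atoms if its tuple is an ordering of $X$. The
set $X$ is \emph{saturated} if the history contains every token $(r,\bar a)$ on $X$ such
that $\bar a$ matches $r$ under $\true$.

\begin{definition}
Let $|J|\geq2$. A configuration is \emph{$J$-critical} if its store consists of one atom
$p_j$ for each $j\in J$, its built-in store is void, every nonempty proper subset of the
store is saturated, and the history has no token on the whole store.
\end{definition}

Let $2\leq|J|\leq k$, and let $\delta$ be a successful derivation from a $J$-critical
configuration which is reachable from $\enc{p_J}_g$. Its answer is $p_J$. So it ends
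with a void built-in store and with one atom $p_j$ for each $j\in J$. We call these
atoms the \emph{survivors}, and the atoms of the first configuration the \emph{starting
atoms}. We say that $\delta$ \emph{renews} $j$ if the survivor $p_j$ is not a starting
atom. A propagation step on survivors only is \emph{full} if it uses all of them, and
\emph{inner} otherwise. All the built-in stores in $\delta$ are void, so saturation
gives the following property:
\begin{equation}\label{eq:start}
\text{a propagation step of $\delta$ on starting atoms only uses all $|J|$ of them.}
\end{equation}

\begin{lemma}\label{lem:cut}
The steps of $\delta$ can be reordered into a derivation $\alpha\beta$ such that all the
survivors are present after $\alpha$, all the inner steps are in $\alpha$, and all the
full steps are in $\beta$.
\end{lemma}

\begin{proof}
If $\delta$ renews no index, it has no inner step by \eqref{eq:start}, and we take
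$\alpha$ empty. Otherwise let $\sigma$ be the last step which creates a survivor. All
the full steps come after $\sigma$. Move the inner steps which follow $\sigma$ to the
position immediately after $\sigma$, and let $\alpha$ end with them. They can fire
there, because their atoms are present and match under $\true$. They remove nothing and
their tokens are used by no other step, so the remaining steps can still fire.
\end{proof}

\begin{lemma}\label{lem:critical}
Suppose that $\enc{p_J}_g$ has no dead end in $Q$ whenever $2\leq|J|\leq k$. Then, for
every $I\subseteq\{1,\dots,k+1\}$ with $|I|\geq2$, an $I$-critical configuration is
reachable from $\enc{p_I}_g$.
\end{lemma}

\begin{proof}
We use induction on $|I|$. Order the sets $J\subsetneq I$ with $|J|\geq2$ by
nondecreasing size; if $|I|=2$ there are none. For each of them a $J$-critical
configuration is reachable from $\enc{p_J}_g$, and it is not a dead end. Fix a
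successful derivation $\delta_J=\alpha_J\beta_J$ from it, as in Lemma~\ref{lem:cut}.

We select some of these sets, going from the last to the first. To decide about $J$,
consider the selected sets $J'$ after $J$ such that $\delta_{J'}$ renews an element of
$J$. If there are such sets and the last of them properly contains $J$, we say that it
\emph{covers} $J$. We select $J$ if and only if it is not covered.

\smallskip\noindent\emph{The derivation.}
The goal $\enc{p_I}_g$ is the conjunction of the goals $\enc{p_i}_g$ for $i\in I$. From
it we proceed in three phases, always choosing fresh local variables and identifiers.
\begin{enumerate}
\item For each $i\in I$ perform a successful derivation of $\enc{p_i}_g$. This leaves
one atom $p_i$ for each $i$. Declare these atoms \emph{current}.
\item For each selected $J$, in order, perform $\alpha_J$ with the current atoms $p_j$,
$j\in J$, as its starting atoms. Its survivors then become the current atoms for $J$.
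Call the atoms which are current at the end of this phase \emph{definitive}.
\item For each selected $J$ perform $\beta_J$, with each survivor replaced by the
definitive atom which has the same predicate.
\end{enumerate}
The steps taken from $\alpha_J$ and $\beta_J$ form \emph{run $J$}. The derivations of
phase~1 are also called runs; they precede the others and share no atoms with each
other. An atom of a run which is not one of its survivors is never current afterwards,
and no later run uses it.

The atoms needed by each step are present. Indeed $\beta_J$ removes no survivor, so
phase~3 removes no definitive atom, and after $\alpha_J$ no other run touches the
non-survivors of run $J$.

The guards are entailed. This is clear in phase~1. The starting atoms of $\delta_J$ have
no variables, so by \eqref{eq:void} each guard of $\delta_J$ follows from the built-ins
added earlier by $\delta_J$ itself.

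The built-in store stays void. Since the answer of $\enc{p_i}_g$ is $p_i$, the store of
its run can be satisfied, in every model and for all values of the goal variables, by a
choice of its own local variables. Each run $J$ adds a void constraint on fresh
variables.

\smallskip\noindent\emph{No token is used twice.}
This holds within one run, because the replacement in phase~3 is injective and
introduces only atoms which $\alpha_J$ has not seen. Suppose that a token $\theta$ is
used by some run and also by a later run $J'$.

First let the earlier use be in phase~1 or~2. Then the atoms of $\theta$ exist before
$\alpha_{J'}$ begins. The only such atoms used by run $J'$ are its starting atoms, and
the replacement does not introduce any of these. By \eqref{eq:start}, $\theta$ has
$|J'|$ atoms. Being current when $\alpha_{J'}$ begins, these atoms are survivors of the
earlier run. If that run belongs to phase~1, there is only one. If it is run $J$, the
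step is an inner step of $\alpha_J$ and has fewer than $|J|\leq|J'|$ atoms. Both cases
are impossible.

Now let the earlier run be $J$, and let it use $\theta$ in phase~3. The non-survivors of
run $J$ are not used by run $J'$. So $\theta$ belongs to a full step of $\beta_J$, and
it is on the definitive atoms for $J$. If $\beta_{J'}$ used $\theta$, this would also be
a full step, giving $J=J'$. So $\theta$ is used by $\alpha_{J'}$. Its atoms, being
definitive, are survivors of run $J'$. The step is therefore inner and $J\subsetneq J'$.
By \eqref{eq:start}, $\delta_{J'}$ renews an element of $J$. No later selected set does
so, because the atoms of $\theta$ are definitive. Hence $J'$ covers $J$, although $J$
was selected. This contradiction shows that the three phases form a derivation.

\smallskip\noindent\emph{The last configuration.}
Each run removes all its non-survivors, so the store consists of the definitive atoms.
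No run uses all of them, so there is no token on the whole store. Let $X$ be the set of
definitive atoms for a nonempty $J\subsetneq I$. We check that $X$ is saturated, using
the fact that each derivation we have copied ends in a final configuration.

If $J$ is selected, $\delta_J$ starts with no token on the set of its survivors. So it
fires all the required tokens by full steps, and phase~3 fires them on $X$. If $J$ is
covered by $J'$, then $X$ is a proper subset of the survivors of run $J'$ and contains
an atom created by that run. So $\delta_{J'}$ fires all the required tokens by inner
steps, which are in $\alpha_{J'}$. If $J$ is a singleton, its atom either was saturated
in phase~1 or was created by some $\alpha_{J'}$, and then the previous argument applies.
\end{proof}

\begin{theorem}\label{th:dead}
Let $k\geq1$, let $Q$ be a CHR$_k$ program, and let $\enc{\cdot}_g$ be a goal translation
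such that $\QA_Q(\enc{p_J}_g)=\QA_{P_k}(p_J)$ for every nonempty
$J\subseteq\{1,\dots,k+1\}$. Then $\enc{p_J}_g$ has a dead end in $Q$ for some $J$ with
$2\leq|J|\leq k$. In particular, no such $Q$ exists for $k=1$.
\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{lem:critical}, with $I=\{1,\dots,k+1\}$, gives an $I$-critical
configuration reachable from $\enc{p_I}_g$. Suppose that a tuple of its atoms matches a
rule of $Q$. The tuple matches under $\true$, and its indices form a proper subset $J$ of
$I$. The rule must be a propagation rule, since otherwise it could fire in a final
configuration for $\enc{p_J}_g$. By saturation its token is in the history. So the
configuration is final, and $p_I$ is an answer of $\enc{p_I}_g$. But the only answer of
$p_I$ in $P_k$ is $q$.
\end{proof}

\begin{corollary}\label{cor:dead}
For every $k\geq1$, every acceptable encoding for qualified answers of CHR$_{k+1}$ into
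CHR$_k$ maps some program and goal whose maximal derivations are all successful to a
program and goal which have a failed or an infinite derivation.
\end{corollary}

\section{The height of the hierarchy}\label{sec:height}

The results of the previous two sections give an exact characterization.

\begin{theorem}\label{th:main}
Let CT have equality and no one-element model, and let $m>k\geq1$. Under $\omega_t$ the
following are equivalent.
\begin{enumerate}
\item There is an acceptable encoding for qualified answers of CHR$_m$ into CHR$_k$.
\item There is a goal-preserving acceptable encoding for qualified answers of CHR into
CHR$_k$.
\item $k\geq w(\mathrm{CT})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:enc} shows that (3) implies (2), which implies (1). An encoding as in (1)
restricts to CHR$_{k+1}$. Then $k\geq2$ by Theorem~\ref{th:dead}, and CT is
$k$-decomposable by Theorem~\ref{th:theory}.
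\end{proof}

The width of the usual theories is easy to compute. By the \emph{Herbrand theory} we mean
Clark's equality theory, over a signature with at least a constant and a function symbol
of positive arity, with $=$ as the only built-in predicate.

\begin{corollary}\label{cor:examples}
With respect to acceptable encodings for qualified answers:
\begin{enumerate}
\item CHR can be encoded into CHR$_2$ over the Herbrand theory. The same holds if all the
built-in predicates other than $=$ are monadic and all function symbols are constants.
\item For $k\geq2$, over the theory of $\{0,1\}$ with $=$ and the relation
$x_1\vee\dots\vee x_k$, exactly $k$ heads are needed to encode CHR.
\item Every level of the hierarchy is strict over linear equations on the rationals. The
same holds over the Herbrand theory with a binary function symbol if $\neq$ is added as a
built-in.
\end{enumerate}
\end{corollary}

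\begin{proof}
(1) By unification, a consistent Herbrand constraint with free variables $x_1,\dots,x_n$
is equivalent to $\exists\bar z\bigwedge_i x_i=t_i$, where the $t_i$ contain only
variables from $\bar z$. Function symbols are injective, so the value of $t_i$ determines
the values of its variables. Witnesses for the constraints
$\exists\bar z\,(x_i=t_i\wedge x_j=t_j)$, $i\leq j$, therefore agree on the variables
which occur in their terms, and they combine into one witness. So $w=2$.

In the monadic case, eliminate by substitution each quantified variable which is equated
with another term. The remaining quantified variables share no atom with any other
variable, so they contribute only sentences. Again $w=2$.

(2) Eliminate equated quantified variables in the same way, and set the remaining ones to
$1$. What is left is a conjunction of equations and clauses with at most $k$ variables
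each. On the other hand, $x_1\vee\dots\vee x_k$ is not valid while all its projections on
$k-1$ variables are. By \eqref{eq:proj}, $w=k$.

(3) For each $k$, the constraint $x_1+\dots+x_{k+1}=0$ is not valid while all its
projections on $k$ variables are. The same holds for
$t(x_1,\dots,x_{k+1})\neq t(a,\dots,a)$, where $a$ is a constant and $t$ is a term which
contains all of $x_1,\dots,x_{k+1}$.
\end{proof}

For finite domains the width is a familiar algebraic invariant. Let $\mathbb A$ be a finite
relational structure with at least two elements, and let CT be its theory. A
\emph{polymorphism} of $\mathbb A$ is an operation which, applied coordinatewise, preserves
all its relations. An operation of arity at least three is a \emph{near-unanimity}
operation if it returns $a$ whenever all its arguments but at most one are equal to $a$.

Built-in constraints define exactly the primitive positive definable relations of
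$\mathbb A$. For $k\geq2$, all these relations are determined by their projections on at
most $k$ coordinates if and only if $\mathbb A$ has a near-unanimity polymorphism of arity
$k+1$ \citep{BP75,JCC98}. Theorem~\ref{th:main} thus gives the following.

\begin{corollary}\label{cor:nu}
Let $k\geq2$. Over a finite relational structure with at least two elements, CHR has an
acceptable encoding for qualified answers into CHR$_k$ if and only if the structure has a
near-unanimity polymorphism of arity $k+1$.
\end{corollary}

For finite structures with finitely many relations, the existence of a near-unanimity
polymorphism is decidable \citep{Ba13,Zh14}. Hence it is decidable whether the hierarchy
collapses over such a structure. The collapse can occur very high. Simplifying a
construction of Zhuk, \citet[Section~3]{BD19} give, for each $n\geq1$, a structure with
$n+3$ elements and relations of arity at most two whose least near-unanimity arity is
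$2^{2^n}+1$. Over this structure exactly $2^{2^n}$ heads are needed.

\section{Conclusions and related work}\label{sec:concl}

Under $\omega_t$, the number of heads needed to obtain the qualified answers of all CHR
programs is the width of the constraint theory. Below the width each additional head adds
expressive power. Above it, additional heads can be eliminated, but in general only by
introducing dead ends.

The closest work is \citet{DGM12}, from which we take the dialects, the notion of encoding
and the program $P_k$. Their separation for qualified answers under the naive semantics is
not affected by our results. What fails, by Corollary~\ref{cor:examples}(1), is its
extension to $\omega_t$ for the class of source goals. Theorem~\ref{th:dead} is a
replacement which holds at every level, and its case $k=1$ confirms their separation of
CHR$_1$ from CHR$_2$. Their Theorem~5.1, on data sufficient answers, lets goals contain the
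predicates of the target program, so it is compatible with our remark after
Theorem~\ref{th:enc}. At the end of their Section~5 they split a long head by means of
fresh predicates, for one intended goal. Lemma~\ref{lem:split} elaborates on that device.

\citet{GMM13} proved that two heads suffice in CHR extended with rule priorities, a result
which they contrast with the situation in standard CHR. They also showed that the extended
language is strictly more expressive than CHR under $\omega_t$. Priorities let a program
detect directly that a rule is not applicable. Theorem~\ref{th:enc} obtains a collapse
without them, and Theorem~\ref{th:main} says for which theories this is possible. Other
fragments of CHR have been separated by means of decidability \citep{GMMS10}, a method which
does not distinguish between Turing complete dialects.

Several ingredients of our encoding come from elsewhere. Certifying negative facts by
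exhibiting the right number of positive ones is the idea behind the theorem of \citet{Im88}
and \citet{Sz88}; here the number is supplied by the propagation history. Rules E4 and E5
build partial joins as in the Rete algorithm \citep{Fo82}. Turning wrong guesses into
infinite computations is a known technique in process calculi; see \citet{BGZ04} and the
discussion in \citet{GMMS10}. Decomposability comes from universal algebra and constraint
satisfaction \citep{BP75,JCC98,FV98}. We are not aware of an earlier use of it to measure the
expressive power of CHR.

We have considered only guards which are checked by entailment, and so not Prolog tests such
as \texttt{var/1}. We have not treated the refined semantics of \citet{DSGH04} either. Our
encoding relies on nondeterministic choices which that semantics removes, so determining the
height of the hierarchy there would require a different construction.

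\end{document}
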